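\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ex}{\operatorname{ex}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\title{How good can efficient cut generating functions be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Sankaranarayanan asked for cut generating functions that are provably strong and cheap to evaluate. They measured strength against trivially lifted intersection cuts. We answer the question with strength measured against \emph{all} valid inequalities of the mixed-integer corner polyhedron. Suppose that there are $n$ rows, that the right-hand side has denominator $q$, and that the underlying Gomory group has order at most $2^d$. We define a family of functions that are evaluated with $O((n+d)^2)$ arithmetic operations, and we prove that every facet is approximated by a single member within a factor $O(q+n+d\log^2 2d)$. The factor does not depend on the number of columns. For pure integer problems the term $n$ is not needed, and the result is nearly optimal: any family of $2^T$ functions loses a factor $\Omega(q+d/\log T)$ when $2^d\ge 100qT$, even with one row.
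\end{abstract}

\section{Introduction}

Let $b\in\Q^n\setminus\Z^n$, and let $R$ and $P$ be rational matrices with columns $r_1,\dots,r_k$ and $p_1,\dots,p_\ell$ in $\Q^n$. Our subject is the \emph{mixed-integer corner polyhedron}
\begin{equation}\label{eq:corner}
X(R,P):=\conv\{(s,y)\in\R^k_+\times\Z^\ell_+ : Rs+Py\in b+\Z^n\}
\end{equation}
of Gomory and Johnson \cite{Gomory,GJ}. The points of the set in braces are called \emph{feasible}. In the pure integer case $k=0$ we write $X(P)$.

\begin{definition}[Valid pair]
Fix $b$. Two functions $\psi,\pi:\R^n\to\R$ form a \emph{valid pair}, or a pair of \emph{cut generating functions}, if the cut
\begin{equation}\label{eq:cut}
\sum_{j=1}^k\psi(r_j)s_j+\sum_{j=1}^\ell\pi(p_j)y_j\ge1
\end{equation}
holds on $X(R,P)$ whatever the matrices $R$ and $P$ are. The \emph{closure} of a family of valid pairs is the set of nonnegative $(s,y)$ that satisfy all of its cuts.
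\end{definition}

The best known construction starts from a maximal $b+\Z^n$ free convex neighborhood of the origin. One lets $\psi$ be its gauge and lets $\pi(p)=\min\{1,\inf_{z\in\Z^n}\psi(p+z)\}$ be the \emph{trivial lifting} of $\psi$ \cite{DW}. Let $M(R,P)$ be the closure of all these pairs. Basu and Sankaranarayanan \cite{BS} asked for a family that is \emph{good}, in that its closure approximates $M(R,P)$, and \emph{efficient}, in that its members are easy to evaluate. Their generalized cross-polyhedra are lifted in time $O(n2^n)$, and they approximate $M(R,P)$ within a factor $q^{n-1}2^{O(n^2)}$, where $q$ is the denominator of $b$.

However, $M(R,P)$ can be very far from the corner polyhedron. Take $n=1$, $b=1/2$ and a single integer column $p=1/2+1/D$, with $D$ divisible by $4$. The only trivially lifted cut is $(1-2/D)y\ge1$, whereas $X(P)=\{y\ge D/2\}$. Thus no guarantee relative to $M(R,P)$ answers the following question.

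\begin{question}\label{q:main}
How well can a family of efficient valid pairs approximate $X(R,P)$ itself?
\end{question}

The answer is expressed through the following parameters, which keep their meaning throughout the paper.
\begin{itemize}
\item $q$ is the least positive integer with $qb\in\Z^n$.
\item $D$ is the order of the subgroup of $\R^n/\Z^n$ generated by $b,p_1,\dots,p_\ell$.
\item $d$ is an integer with $D\le2^d$.
\end{itemize}
If \eqref{eq:corner} comes from a simplex tableau of a problem with integer data, then $D$ divides the determinant of the basis. So one can take $d$ to be the number of binary digits of that determinant.

\subsection{Summary of results}

We introduce a family of valid pairs that we call \emph{staircase pairs} (Definition~\ref{def:stair}). A staircase pair with $m$ steps forms $m$ integer combinations of the rows and rounds them one after another. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

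\begin{enumerate}
\item Staircase pairs approximate every valid inequality.

\begin{theorem}\label{thm:approx}
There is an integer $\alpha=O(q+n+d\log^2 2d)$ with the following property. Let $c\cdot s+c'\cdot y\ge1$ be valid for $X(R,P)$, with $c,c'$ nonnegative and rational. Then some staircase pair with at most $n+2d+1$ steps satisfies
\[
\psi(r_j)\le\alpha c_j\quad(j=1,\dots,k),\qquad \pi(p_j)\le\alpha c'_j\quad(j=1,\dots,\ell).
\]
Consequently, the closure $S(R,P)$ of the staircase pairs with at most $n+2d+1$ steps satisfies
\[
X(R,P)\subseteq S(R,P)\subseteq\tfrac1\alpha X(R,P).
\]
If $k=0$, one can take $\alpha=O(q+d\log^2 2d)$.
\end{theorem}

In other words, the minimum of any nonnegative linear function over $S(R,P)$ is at least $1/\alpha$ times its minimum over $X(R,P)$.

\item These pairs are efficient, and their parameters are short.

\begin{theorem}\label{thm:efficient}
The pair in Theorem~\ref{thm:approx} is evaluated at any point with $O((n+d)^2)$ arithmetic operations, comparisons and roundings. Its parameters can be chosen rational, with encoding length polynomial in $n$, $d$ and the largest encoding length of a single entry of $R$, $c$ or $c'$.

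Moreover, for every $b$ and $d$ there is a family of $2^{\mathrm{poly}(n,d)}$ staircase pairs whose closure is contained in $\frac1\alpha X(P)$ for all $P$ with $D\le2^d$, where $\alpha=O(q+d\log^2 2d)$.
\end{theorem}

For example, Gomory's master polyhedron of a cyclic group of order $D$ is approximated within $O(q+\log D\,(\log\log D)^2)$ by a number of inequalities that is quasi-polynomial in $D$.

\item No family with short descriptions does much better. This holds regardless of the form of the functions and of the time spent on evaluating them.

\begin{theorem}\label{thm:lower}
Let $b\in\Q^n\setminus\Z^n$, and let $T\ge2$ and $d$ be integers with $2^d\ge100qT$. For every family $\mathcal F$ of at most $2^T$ valid pairs there is a matrix $P$ with $D\le2^d$ and $X(P)\ne\emptyset$ such that the following holds. If the closure of $\mathcal F$ is contained in $\frac1\alpha X(P)$, then
\[
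\alpha=\Omega\Big(q+\frac d{\log T}\Big).
\]
\end{theorem}
\end{enumerate}

\subsection{Discussion}

Consider pure integer problems with $n$ fixed, and families described by a sufficiently large polynomial number $T$ of bits. In the range $2^d\ge100qT$, the three theorems place the answer to Question~\ref{q:main} between $\Omega(q+d/\log d)$ and $O(q+d\log^2d)$. Thus the order of the group costs only about its logarithm, while the order of the right-hand side costs a linear factor that cannot be avoided.

One could try to reduce Theorem~\ref{thm:approx} to a statement about lattice-free sets by treating each integer column as an additional row. The dimension would then be $n+\ell$, and $\ell$ can be as large as $D-1$ without repeated columns. We instead represent the integer columns in a group of rank at most $d$, and we look for a short list of columns that absorbs the error made in rounding a fractional solution. If there is no such list, the representation can be improved. If there is one, the given valid inequality yields a lattice-free convex set of dimension at most $n+d$, and a flat direction of that set becomes the next step of the staircase. The main difficulty is that the list must fit into a cheap nonnegative solution of the equations imposed by the earlier steps.

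Our theorems concern the existence and the evaluation of strong cuts. We do not give a polynomial-time method for selecting a pair, and we report no computational experiments. We also do not show that the term $n$ is necessary in the mixed-integer case.

\subsection{Related literature}

The closest earlier results are those of Basu and Sankaranarayanan \cite{BS} and of Averkov, Basu and Paat \cite{ABP}. The latter treat continuous columns only. They show that lattice-free polyhedra with $n+1$ facets give the factor $q4^{n-1}\operatorname{Flt}(n)$, where $\operatorname{Flt}$ is the flatness constant. We take from these two papers the idea of passing repeatedly to a section in a flat direction. Split cuts alone give no finite factor \cite{BBCM}. Value functions of integer programs are represented exactly by nested rounding formulas \cite{BJ}, and minimal functions of one variable can be approximated by extreme functions \cite{BHM}. Neither result gives descriptions of length polynomial in $\log D$.

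The rounding in a staircase pair is modeled on Babai's nearest plane algorithm \cite{Babai}. Representing a subset of a group by bounded vectors in a group of low rank is a theme of Freiman-type theorems \cite{GR}. Our use of extremal sublattices follows Stuhler \cite{Stuhler}, Regev and Stephens-Davidowitz \cite{RS}, and Reis and Rothvoss \cite{RR}. We also borrow the matrix exponential potential of \cite{AK} and the volume argument for universal portfolios \cite{Cover,BK}.

We use a covering radius estimate from a recent preprint of Wang and Xue \cite{WX}, stated as Theorem~\ref{thm:WX}. Only logarithmic factors depend on it. With the subspace flatness theorem of \cite{RR} in its place, the same proof gives $\alpha=O((q+n+d)\log^4(n+d))$.

\subsection{Outline}

Section~\ref{sec:approx} defines staircase pairs and proves Theorem~\ref{thm:approx}. Section~\ref{sec:alg} bounds their evaluation time and encoding length, which proves Theorem~\ref{thm:efficient}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

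\section{Approximation by staircase pairs}\label{sec:approx}

For $u\in\R^m$ we write $u_{<i}=(u_1,\dots,u_{i-1})$. An inner product of empty vectors is $0$. The unit vectors of $\R^n$ are $e_1,\dots,e_n$.

\begin{definition}[Staircase pair]\label{def:stair}
For $i=1,\dots,m$ let $a_i\in\Z^n$ and $\theta_i,\tau_i\in\R^{i-1}$. Assume that $a_i\cdot b\in\Z$ for $i<m$ and $a_m\cdot b\notin\Z$. Put $\lambda_i=1$ for $i<m$ and $\lambda_m=q$. The $i$-th \emph{term} of $u\in\R^m$ is
\begin{equation}\label{eq:term}
\lambda_i\,|u_i-\theta_i\cdot u_{<i}|-\tau_i\cdot u_{<i}.
\end{equation}
The \emph{staircase pair} with \emph{steps} $(a_i,\theta_i,\tau_i)$ is defined as follows. The value $\psi(r)$ is the largest term of $u=(a_1\cdot r,\dots,a_m\cdot r)$, and $\pi(p)$ is the output of Algorithm~\ref{alg:lift}.
\end{definition}

\begin{algorithm}[ht]
\caption{The lifting function of a staircase pair}\label{alg:lift}
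\begin{algorithmic}[1]
\Require $p\in\R^n$
\State $\mathit{val}\gets0$
\For{$i=1,\dots,m$}
\State \textbf{if} $\tau_i\cdot u_{<i}\ge1$ \textbf{then} exit the loop
\State $u_i\gets$ the number in $a_i\cdot p+\Z$ that lies in $\theta_i\cdot u_{<i}+[-\frac12,\frac12)$
\State $\mathit{val}\gets$ the larger of $\mathit{val}$ and the term \eqref{eq:term}
\EndFor
\State \Return $\min\{1,\mathit{val}\}$
\end{algorithmic}
\end{algorithm}

Geometrically, $\psi$ is the gauge of a lattice-free polyhedron with at most $2m$ facets, applied to the aggregated rows. The early exit takes the place of a search among many integer translates.

\begin{proposition}\label{prop:valid}
Every staircase pair is valid.
\end{proposition}

\begin{proof}
Both functions are nonnegative, because the first term is. Let $x=(s,y)$ be feasible, let $f_j$ be the coefficient of $x_j$ in \eqref{eq:cut}, and suppose that $\sum_jf_jx_j<1$. Discard the columns with $x_j=0$. Each remaining integer column has $x_j\ge1$, and hence $f_j<1$. So for every remaining column, $f_j$ is at least each term that is computed for it. Let $u(j)$ be the vector computed for column $j$.

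We show by induction on $i$ that no column exits at step $i$ and that $\sum_jx_ju_i(j)=0$. Put $t_j=\tau_i\cdot u_{<i}(j)$. The induction hypothesis gives $\sum_jx_jt_j=0$. If a nonempty set $I$ of integer columns exits at step $i$, then
\[
\sum_{j\notin I}f_jx_j\ \ge\ -\sum_{j\notin I}t_jx_j\ =\ \sum_{j\in I}t_jx_j\ \ge\ 1,
\]
which is impossible. So no column exits. Adding the $i$-th terms with weights $x_j$ and using the induction hypothesis gives $\lambda_i|\sum_jx_ju_i(j)|<1$. By feasibility, $\sum_jx_ju_i(j)$ lies in $a_i\cdot b+\Z\subseteq\lambda_i^{-1}\Z$. It is therefore zero, and the induction is complete. For $i=m$ this contradicts $a_m\cdot b\notin\Z$.
\end{proof}

The main result of this section is a normalized form of Theorem~\ref{thm:approx}.

\begin{theorem}\label{thm:main}
There is an integer $\alpha=O(q+n+d\log^2 2d)$ with the following property. Suppose that $\pm e_1,\dots,\pm e_n$ are columns of $R$, and that $\gamma\in\R_+^{k+\ell}$ satisfies $\gamma\cdot x\ge\alpha$ for every feasible $x=(s,y)$. Then there is a staircase pair with at most $n+2d+1$ steps that gives each column $j$ a coefficient at most $\gamma_j$.
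\end{theorem}

We first explain why this suffices.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $\gamma=\alpha(c,c')$, and append the columns $\pm e_1,\dots,\pm e_n$ to $R$, each with an integer cost $\Delta\ge1$ to be chosen. Consider a feasible point of the enlarged problem, with old variables $(s,y)$. Let $z\in\R^n$ be the contribution of the new columns, so that $w=Rs+z$ lies in $\frac1D\Z^n$. Every $s'\ge0$ with $Rs'=w$ makes $(s',y)$ feasible for the original problem. By linear programming duality, the polyhedron $\{g\in\R^n:R^Tg\le\alpha c\}$ therefore contains a point $g$ with
\[
g\cdot w\ge\alpha-\alpha c'\cdot y .
\]
This polyhedron contains $0$. Write it as the convex hull of finitely many points plus the cone generated by finitely many integer vectors. If one of these integer vectors has positive inner product with $w$, take $g$ to be $\alpha D$ times that vector. Otherwise $g$ can be taken among the finitely many points. Choose $\Delta$ to be at least the $\ell_\infty$ norm of all these candidates. Then the cost of our feasible point is at least
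\[
\alpha c\cdot s+\Delta\|z\|_1+\alpha c'\cdot y\ \ge\ g\cdot w+\alpha c'\cdot y\ \ge\ \alpha .
\]
So Theorem~\ref{thm:main} applies and gives the required pair.

If $X(R,P)$ is nonempty, it is a rational polyhedron whose recession cone is the nonnegative orthant. Empty or not, it is thus defined by nonnegativity and inequalities of the kind just treated. Together with Proposition~\ref{prop:valid}, this gives the two inclusions.

Finally, let $k=0$, and let $G$ be the group generated by $b$ and the columns of $P$ modulo $\Z^n$. There is an integer matrix $U$ with $n'\le\min\{n,d\}$ rows and entries in $[0,D)$ that maps $G$ injectively into $\R^{n'}/\Z^{n'}$. Indeed, one can take the identity, or choose rows one at a time so that each at least halves the kernel. Passing from $(P,b)$ to $(UP,Ub)$ does not change $q$, $D$ or the feasible points. Apply the result to $(UP,Ub)$ and replace each $a_i$ by $U^Ta_i$.
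\end{proof}

The rest of the section proves Theorem~\ref{thm:main}. The construction itself is in Section~\ref{sec:construction}, after the necessary preparations.

\subsection{Lattices and discrepancy}

The determinant of a lattice is taken in its linear span, and $\det\{0\}=1$. Let $K$ be a convex body and $\Lambda$ a full-rank lattice in a Euclidean space of dimension $N$. The covering radius $\mu(K,\Lambda)$ is the least $t$ such that $tK+\Lambda$ is the whole space. For $1\le i\le N$ put
\[
\sigma_i(K,\Lambda)=\max_\Pi\Big(\frac{\det\Pi\Lambda}{i!\,\vol_i(\Pi K)}\Big)^{1/i},
\]
where $\Pi$ ranges over the orthogonal projections of rank $i$ for which $\Pi\Lambda$ is a lattice.

\begin{theorem}[{Wang and Xue \cite[Theorem 1.2]{WX}}]\label{thm:WX}
\[
\mu(K,\Lambda)\le\max_{1\le i\le N}\sigma_i(K,\Lambda)+\sum_{j=1}^N\ \max_{j\le i\le N}\sigma_i(K,\Lambda).
\]
\end{theorem}

We need two consequences. The first is a flatness theorem in which the index of a sublattice enters additively.

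\begin{lemma}\label{lem:flat}
Let $\Lambda\subseteq\Lambda^+$ be full-rank lattices in a space of dimension $N\ge1$, with index at most $q$. Let $K$ be a closed convex set with nonempty interior, some translate of which misses $\Lambda$. Then there is a nonzero linear form $u$, integral on $\Lambda^+$, with $\sup_Ku-\inf_Ku\le C_1(q+N)$. Here $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
First let $K$ be bounded, and let $w$ be its lattice width with respect to $\Lambda^+$. For a projection $\Pi$ as above, put $Q=\Pi K-\Pi K$. Minkowski's first theorem gives $w^i\vol_i(Q^\circ)\le2^i/\det\Pi\Lambda^+$. The Bourgain--Milman inequality gives $\vol_i(Q)\vol_i(Q^\circ)\ge c_0^i/i!$ with an absolute $c_0>0$. The Rogers--Shephard inequality gives $\vol_i(Q)\le4^i\vol_i(\Pi K)$. As in \cite{KL}, these combine to $\sigma_i(K,\Lambda^+)\le8/(c_0w)$. Hence $\sigma_i(K,\Lambda)\le8q^{1/i}/(c_0w)$, and Theorem~\ref{thm:WX} yields
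\[
1\le\mu(K,\Lambda)\le\frac8{c_0w}\Big(q+\sum_{j=1}^Nq^{1/j}\Big)\le\frac8{c_0w}\big(2q+\sqrt q\log_2q+2N\big).
\]
So $w=O(q+N)$. If $K$ is unbounded, write it as the union of an increasing sequence of convex bodies. Only finitely many integral forms satisfy the bound on the first body, so one form satisfies it on all of them.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $\Gamma\subseteq\R^N$ be a lattice such that
\begin{equation}\label{eq:dense}
\det\Gamma/\det\Gamma'\le\exp\big(4(\rank\Gamma-\rank\Gamma')\big)\quad\text{for every sublattice }\Gamma'\subseteq\Gamma .
\end{equation}
Then every point of $\spn\Gamma$ is within $\ell_\infty$ distance $O(\log(N+2))$ of $\Gamma$.
\end{lemma}

\begin{proof}
We may assume $\Gamma\ne\{0\}$. Let $K=[-1,1]^N\cap\spn\Gamma$. The projection of $K$ onto an $i$-dimensional subspace $F$ of $\spn\Gamma$ contains $[-1,1]^N\cap F$. This section has volume at least $2^i$ by Vaaler's theorem \cite{Vaaler}. So \eqref{eq:dense} gives $\sigma_i(K,\Gamma)\le e^4/(2(i!)^{1/i})\le e^5/(2i)$. Now apply Theorem~\ref{thm:WX}.
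\end{proof}

The next result follows from Banaszczyk's bound for the Koml\'os problem \cite{Ban} and the bound on linear discrepancy by hereditary discrepancy \cite{LSV}.

\begin{theorem}\label{thm:disc}
Let $\zeta_j$, $j\in A$, be finitely many vectors of Euclidean norm at most $1$ in $\R^N$, and let $y\in\R^A$. There are $\hat y_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$ with $\|\sum_j(y_j-\hat y_j)\zeta_j\|_\infty=O(\sqrt{\log2N})$.
\end{theorem}

\subsection{Models of the integer columns}

A \emph{normed group} is a finitely generated abelian group $H$ with a Euclidean norm on $H_\R=H\otimes\R$. We write $\bar h$ for the image of $h\in H$ in $H_\R$, and we call $|\bar h|$ the norm of $h$. Subgroups inherit the norm. Define
\[
\delta(H)=\frac{[H:H_0]}{\det\bar H_0},\qquad \nu(H)=2^{\rank H}\delta(H),
\]
where $H_0$ is any free subgroup of finite index. The choice of $H_0$ does not matter, and $\delta(H)$ is the number of group elements per unit volume of $H_\R$. For a finite group, $\nu(H)=|H|$.

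Suppose that $H'\to H$ is a surjection with free kernel $L$, and that $H_\R$ carries the quotient norm. The preimage of $H_0$ is free, has the same index as $H_0$, and has determinant $\det\bar H_0\det\bar L$. Therefore
\begin{equation}\label{eq:quotient}
\delta(H')=\delta(H)/\det\bar L .
\end{equation}

\begin{lemma}\label{lem:subgroup}
Let $H'$ be a subgroup of a normed group $H$, and let $h\in H\setminus H'$. Then
\[
\nu(H'+\Z h)\ge\frac{2\nu(H')}{\max\{1,|\bar h|\}} .
\]
In particular:
\begin{enumerate}
\item[(i)] If $H$ is generated by elements of norm at most $2$, then $\nu(H')\le\nu(H)$ for every subgroup $H'$.
\item[(ii)] If $H$ is generated by elements of norm at most $1$, then $\nu(H')\le\nu(H)/2$ for every proper subgroup $H'$, and $\nu(H)\ge2^{\rank H}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a nonzero multiple of $h$ lies in $H'$, adjoining $h$ multiplies $\nu$ by an index, which is at least $2$. Otherwise it raises the rank by one and divides $\delta$ by the distance from $\bar h$ to $H'_\R$. For (i) and (ii), adjoin generators one at a time, starting from $H'$ or from $\{0\}$.
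\end{proof}

\begin{definition}[Model and refinement]
Let $A$ be a set of indices of integer columns. A \emph{model} of $A$ is a normed group $H$ with generators $h_j$, $j\in A$, of norm at most $1$, such that $h_j\mapsto p_j$ extends to a homomorphism $\phi:H\to\R^n/\Z^n$.

A subset $A'\subseteq A$ \emph{admits a refinement} if it has a model $H'$ such that $h'_j\mapsto h_j$ extends to a homomorphism $f:H'\to H$ and
\[
\nu(H')\le2^{-\max\{1,\ \rank\ker f\}}\,\nu(H).
\]
\end{definition}

By Lemma~\ref{lem:subgroup}(ii), a subset $A'$ that generates a proper subgroup of $H$ admits a refinement.

\subsection{Absorbing lists}

Fix a model $H$ of $A$ with $\nu(H)\le2^d$. Its rank $\rho$ is at most $d$. Let $J=(j_1,\dots,j_N)$ be a list of elements of $A$, with repetitions allowed. We write $\chi_J\in\Z_+^A$ for its vector of multiplicities, and $J+j$ for the list with $j$ appended. Define
\[
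Y_J:\R^N\to H_\R,\quad Y_Jz=\sum_lz_l\bar h_{j_l},\qquad M_J=Y_JY_J^T,\qquad
\Gamma_J=\Big\{z\in\Z^N:\sum_lz_lh_{j_l}=0\Big\}.
\]
Note that $\spn\Gamma_J=\ker Y_J$.

\begin{definition}[Absorbing list]
The list $J$ is \emph{absorbing} if
\begin{enumerate}
\item[(A1)] $M_J\succeq I$,
\item[(A2)] the elements $h_{j_1},\dots,h_{j_N}$ generate $H$, and
\item[(A3)] the lattice $\Gamma_J$ satisfies \eqref{eq:dense}.
\end{enumerate}
\end{definition}

A fractional solution that contains a few copies of an absorbing list can be made integral at little cost.

\begin{lemma}\label{lem:round}
Let $J$ be an absorbing list of length $N$. There is a positive integer $B=O(\log(N+2))$ with the following property. Let $\gamma\in[0,1]^A$ and $h\in H$, and let $y\in\R^A$ satisfy $y\ge B\chi_J$ and $\sum_jy_j\bar h_j=\bar h$. Then there is $y^*\in\Z^A_+$ with
\[
\sum_jy^*_jh_j=h\qquad\text{and}\qquad\gamma\cdot y^*\le\gamma\cdot y+B(N+1).
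\]
\end{lemma}

\begin{proof}
Put $\zeta_j=Y_J^TM_J^{-1}\bar h_j$. Then $Y_J\zeta_j=\bar h_j$, and $|\zeta_j|\le1$ by (A1). Apply Theorem~\ref{thm:disc} to the vectors $(\zeta_j,\gamma_j)/\sqrt2$. For a suitable $B$ we obtain an integer vector $\hat y\ge B\chi_J$ with $\gamma\cdot\hat y\le\gamma\cdot y+B$, such that $w=\sum_j(y_j-\hat y_j)\zeta_j$ satisfies $\|w\|_\infty\le B/2$.

By (A2), $h-\sum_j\hat y_jh_j=\sum_lz_lh_{j_l}$ for some $z\in\Z^N$. Then $Y_Jz=Y_Jw$, so $z-w\in\spn\Gamma_J$. By (A3) and Lemma~\ref{lem:cube}, we can change $z$ by an element of $\Gamma_J$ so that $\|z-w\|_\infty\le B/2$. Hence $\|z\|_\infty\le B$. To obtain $y^*$, add $z_l$ to coordinate $j_l$ of $\hat y$ for each $l$.
\end{proof}

To construct absorbing lists, we measure the failure of (A3) by an \emph{excess}. For $\kappa>0$ and a sublattice $\Gamma'\subseteq\Gamma_J$, put
\[
\ex_\kappa(J,\Gamma')=\ln\frac{\det\Gamma_J}{\det\Gamma'}-\kappa(\rank\Gamma_J-\rank\Gamma'),\qquad
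\ex_\kappa(J)=\max_{\Gamma'\subseteq\Gamma_J}\ex_\kappa(J,\Gamma').
\]
The maximum is attained, since only finitely many sublattices have determinant below a given bound. Every maximizer is primitive, that is, it equals the intersection of $\Gamma_J$ with its span. Sublattices of $\Z^N$ have determinant at least $1$, so $0\le\ex_\kappa(J)\le\ln\det\Gamma_J$.

The next lemma says that columns which fail to reduce a large excess have a better model.

\begin{lemma}\label{lem:excess}
Let $J$ satisfy (A1) and (A2). Let $2\le\kappa<\kappa'$ and $0<\eta\le\min\{\kappa'-\kappa,1/10\}$, and assume that $\ex_{\kappa'}(J)>5\eta\rho$. If $A'\subseteq A$ satisfies
\begin{equation}\label{eq:noprogress}
\ex_\kappa(J+j)>\ex_\kappa(J)-\eta\qquad\text{for all }j\in A',
\end{equation}
then $A'$ admits a refinement.
\end{lemma}

\begin{proof}
Let $\Gamma_0$ attain $\ex_{\kappa'}(J)$. Let $F$ be the orthogonal complement of $\Gamma_0$ in $\spn\Gamma_J$, and let $\Pi_F$ be the orthogonal projection of $\R^N$ onto $F$. The dimension $\rho'$ of $F$ is positive, because $\ex_{\kappa'}(J)>0$. We claim that for each $j\in A'$ there is $z^j\in\Z^N$ with
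\begin{equation}\label{eq:lift}
\sum_lz^j_lh_{j_l}=h_j\qquad\text{and}\qquad|\Pi_Fz^j|^2\le5\eta .
\end{equation}

Fix $j\in A'$ and put $\xi=\bar h_j^TM_J^{-1}\bar h_j$, so that $\xi\le1$. The squared distance from a vector $z$ to $\spn\Gamma_J$ is $(Y_Jz)^TM_J^{-1}(Y_Jz)$. We regard $\Gamma_J$ as the set of vectors in $\Gamma_{J+j}$ with last coordinate zero. By (A2), $\Gamma_{J+j}$ contains a vector with last coordinate $-1$. Hence
\[
\det\Gamma_{J+j}=\sqrt{1+\xi}\,\det\Gamma_J .
\]
Let $\Gamma''$ attain $\ex_\kappa(J+j)$, and put $\Gamma'=\Gamma''\cap\Gamma_J$. If $\Gamma''=\Gamma'$, then $\ex_\kappa(J+j)\le\ex_\kappa(J)+\frac12\ln2-\kappa$, contrary to \eqref{eq:noprogress}. So $\Gamma''=\Gamma'\oplus\Z(z,-i)$ for some $z\in\Z^N$ and some integer $i\ge1$, where $\sum_lz_lh_{j_l}=ih_j$. Let $w$ be the projection of $z$ onto the orthogonal complement of $\Gamma'$ in $\spn\Gamma_J$. Then $\det\Gamma''=\det\Gamma'\sqrt{i^2(1+\xi)+|w|^2}$, and so
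\[
\ex_\kappa(J+j)=\ex_\kappa(J,\Gamma')-\frac12\ln\Big(i^2+\frac{|w|^2}{1+\xi}\Big).
\]
Comparing this with \eqref{eq:noprogress}, we get
\begin{equation}\label{eq:near}
i=1,\qquad|w|^2\le2(e^{2\eta}-1)\le5\eta,\qquad\ex_\kappa(J,\Gamma')>\ex_\kappa(J)-\eta .
\end{equation}
To prove \eqref{eq:lift} with $z^j=z$, it remains to show that $\Gamma'\subseteq\spn\Gamma_0$, since then $|\Pi_Fz|\le|w|$. Put
\[
i'=\rank(\Gamma'+\Gamma_0)-\rank\Gamma_0=\rank\Gamma'-\rank(\Gamma'\cap\Gamma_0).
\]
The choice of $\Gamma_0$ gives $\det(\Gamma'+\Gamma_0)\ge e^{\kappa'i'}\det\Gamma_0$. Stuhler's inequality \cite{Stuhler} states that
\[
\det(\Gamma'\cap\Gamma_0)\det(\Gamma'+\Gamma_0)\le\det\Gamma'\det\Gamma_0 .
\]
Thus $\det(\Gamma'\cap\Gamma_0)\le e^{-\kappa'i'}\det\Gamma'$, and therefore
\[
\ex_\kappa(J)\ge\ex_\kappa(J,\Gamma'\cap\Gamma_0)\ge\ex_\kappa(J,\Gamma')+(\kappa'-\kappa)i'.
\]
By \eqref{eq:near}, $i'=0$. This proves the claim.

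Now let $H^\sharp=\Z^N/\Gamma_0$. The map $z\mapsto(Y_Jz,\Pi_Fz)$ identifies $H^\sharp_\R$ with $H_\R\times F$. We give this space the squared norm
\[
(1-5\eta)|Y_Jz|^2+|\Pi_Fz|^2 .
\]
The natural surjection $H^\sharp\to H$ has the free kernel $\Gamma_J/\Gamma_0$, of rank $\rho'$ and determinant $\exp(\ex_{\kappa'}(J)+\kappa'\rho')$. The quotient norm on $H_\R$ is $\sqrt{1-5\eta}$ times the given one. Since $(1-5\eta)^{-\rho/2}\le e^{5\eta\rho}$, equation \eqref{eq:quotient} gives
\[
\nu(H^\sharp)\le2^{\rho'}\exp\big(5\eta\rho-\ex_{\kappa'}(J)-\kappa'\rho'\big)\,\nu(H)\le2^{-\rho'}\nu(H).
\]
By \eqref{eq:lift}, the classes of the vectors $z^j$ have norm at most $1$ and map to the elements $h_j$. They generate a subgroup $H'$, which is a model of $A'$. The classes of the unit vectors generate $H^\sharp$ and have norm at most $\sqrt2$. So $\nu(H')\le\nu(H^\sharp)$ by Lemma~\ref{lem:subgroup}(i). The kernel of $H'\to H$ has rank at most $\rho'$, and hence $H'$ is a refinement.
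\end{proof}

We can now build an absorbing list even when each entry has to be taken from a set that depends on the preceding entries.

\begin{proposition}\label{prop:absorb}
Suppose that a set $A(J)\subseteq A$ is given for every list $J$, and that none of these sets admits a refinement. Then there is an absorbing list $(j_1,\dots,j_N)$ with $N=O(d\log2d)$ such that $j_l\in A(j_1,\dots,j_{l-1})$ for all $l$.
\end{proposition}

\begin{proof}
By hypothesis, each $A(J)$ generates $H$. We start with the empty list and secure (A1), (A2) and (A3) in this order. The first two properties persist when the list is extended.

\emph{Property (A1).} We may assume $\rho\ge1$. Put $\Sigma=e^{-M_J}/\tr e^{-M_J}$. Suppose that $\bar h_j^T\Sigma\bar h_j<1/(20\rho)$ for all $j\in A(J)$. Then these elements have norm at most $1$ for the quadratic form $(I+10\Sigma)/(1+\frac1{2\rho})$. Its determinant is at least $11/\sqrt e>4$. So this change of norm at least halves $\nu(H)$ and gives a refinement, which is excluded.

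We can therefore append some $j\in A(J)$ with $\bar h_j^T\Sigma\bar h_j\ge1/(20\rho)$. For $|x|\le1$ we have $e^{-xx^T}\preceq I-\frac12xx^T$. The Golden--Thompson inequality then gives
\[
\tr e^{-M_{J+j}}\le\tr\big(e^{-M_J}e^{-\bar h_j\bar h_j^T}\big)\le\Big(1-\frac1{40\rho}\Big)\tr e^{-M_J}.
\]
The trace starts at $\rho$. After $O(\rho\log2\rho)$ entries it is at most $1/e$, and then $M_J\succeq I$.

\emph{Property (A2).} While $J$ generates a proper subgroup, append some $j\in A(J)$ with $h_j$ outside that subgroup. By Lemma~\ref{lem:subgroup}, this happens at most $d$ times.

\emph{Property (A3).} Let $N_0=O(d\log2d)$ be the present length of $J$, and put $x_0=d+N_0$. Apply \eqref{eq:quotient} to $\Z^{N_0}\to H$, for which the quotient norm is given by $M_J^{-1}$. Since $\ln\det M_J\le\tr M_J\le N_0$, we get
\[
\ex_2(J)\le\ln\det\Gamma_J=\ln\delta(H)+\tfrac12\ln\det M_J\le x_0 .
\]
For $i\ge0$ define
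\[
x_i=2^{-i}x_0,\qquad\kappa_0=2,\qquad\kappa_{i+1}=\kappa_i+\frac{2^{-i/2}}{10},\qquad
\eta_i=\min\Big\{\frac{2^{-i/2}}{10},\frac{x_{i+1}}{5d}\Big\}.
\]
All $\kappa_i$ are less than $3$. We proceed in rounds $i=0,1,\dots$, where round $i$ starts with $\ex_{\kappa_i}(J)\le x_i$. As long as $\ex_{\kappa_{i+1}}(J)>x_{i+1}$, Lemma~\ref{lem:excess} provides $j\in A(J)$ with $\ex_{\kappa_i}(J+j)\le\ex_{\kappa_i}(J)-\eta_i$, and we append it. The excess is nonnegative, so the round ends after at most
\[
x_i/\eta_i\le10d+10\cdot2^{-i/2}x_0
\]
entries. At that point $\ex_{\kappa_{i+1}}(J)\le x_{i+1}$, as the next round requires.

After $\lceil\log_2x_0\rceil$ rounds we have appended $O(d\log x_0+x_0)=O(d\log2d)$ entries, and $\ex_3(J)\le1$. This implies \eqref{eq:dense} for sublattices of smaller rank than $\Gamma_J$. For sublattices of equal rank, \eqref{eq:dense} is trivial.
\end{proof}

The last lemma tells us how to choose the sets $A(J)$ so that the list is cheap for many cost vectors at once. Its proof adapts the argument of \cite{Cover,BK}.

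\begin{lemma}\label{lem:cheap}
Let $W\subseteq\R^A_+$ be a nonempty polytope of dimension at most $d$. One can assign a point $\omega^J\in W$ to every list $J$ so that the following holds. If $J=(j_1,\dots,j_N)$ and coordinate $j_l$ of $\omega^{(j_1,\dots,j_{l-1})}$ is at most $2$ for every $l$, then
\[
\max_{\omega\in W}\ \omega\cdot\chi_J\le6(N+d).
\]
\end{lemma}

\begin{proof}
Let $Z(J)=\int_We^{\omega\cdot\chi_J/4}\,d\omega$, where $d\omega$ is the uniform probability measure on $W$. Let $\omega^J$ be the mean of the log-concave probability measure $e^{\omega\cdot\chi_J/4}d\omega/Z(J)$. Under this measure, $\Xi=\omega_j/4$ is a nonnegative log-concave random variable. Such a variable satisfies $\mathbb E\,\Xi^i\le i!\,(\mathbb E\,\Xi)^i$ for all integers $i\ge0$ \cite{KPB}. If $\omega^J_j\le2$, it follows that
\[
Z(J+j)/Z(J)=\mathbb E\,e^\Xi\le\sum_{i\ge0}2^{-i}=2 .
\]
A list as in the statement therefore has $Z(J)\le2^N$. On the other hand, let $\omega^*\in W$. The set $\frac12(\omega^*+W)$ has uniform measure at least $2^{-d}$, and $\omega\cdot\chi_J\ge\frac12\omega^*\cdot\chi_J$ on it. So $Z(J)\ge2^{-d}e^{\omega^*\cdot\chi_J/8}$. Since $8\ln2<6$, the result follows.
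\end{proof}

\subsection{Construction of the pair}\label{sec:construction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N^*=O(d\log2d)$ be the bound on the length in Proposition~\ref{prop:absorb}. Let $B=O(\log2d)$ be such that Lemma~\ref{lem:round} holds for all lengths up to $N^*$. Choose the least integer $\alpha$ with
\begin{equation}\label{eq:alpha}
\alpha\ge8C_1(q+n+d)\qquad\text{and}\qquad\alpha/2>6B(N^*+d)+B(N^*+1).
\end{equation}
It is of the stated order. Since $\pi\le1$, integer columns with $\gamma_j>1$ need no attention. We delete them, and assume from now on that $\gamma_j\le1$ for every integer column.

\medskip\noindent\emph{The state of the construction.}
We add steps one at a time while maintaining a set $A$ of integer columns and a model $H$ of $A$ with $\nu(H)\le2^d$. The continuous columns and those in $A$ are called \emph{live}. With the model we associate
\begin{gather*}
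E=\R^n\times H_\R,\qquad\Lambda=\{(z,\bar h): z\in\R^n,\ h\in H,\ z+\phi(h)=0\text{ in }\R^n/\Z^n\},\\
\beta=(b,0),\qquad\Lambda^+=\Lambda+\Z\beta .
\end{gather*}
Both $\Lambda$ and $\Lambda^+$ are full-rank lattices in $E$. The index of $\Lambda$ in $\Lambda^+$ is at most $q$, because $q\beta\in\Lambda$. A live column is represented in $E$ by $g_j=(r_j,0)$ if it is continuous, and by $g_j=(0,\bar h_j)$ if $j\in A$. For a vector $x$ indexed by the live columns, put $g(x)=\sum_jx_jg_j$.

The lattice $\Lambda$ contains $\Z^n\times\{0\}$ and the vectors $(-p_j,\bar h_j)$. Thus every linear form $u$ that is integral on $\Lambda$ determines a vector $a\in\Z^n$ with
\begin{equation}\label{eq:form}
u(z,0)=a\cdot z\quad(z\in\R^n),\qquad u(g_j)\in a\cdot p_j+\Z\quad(j\in A).
\end{equation}

After $i$ steps we have linear forms $u_1,\dots,u_i$ on $E$, integral on $\Lambda^+$, whose vectors in \eqref{eq:form} are $a_1,\dots,a_i$. The following invariants hold.
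\begin{enumerate}
\item[(I1)] The set $A$ consists of the integer columns for which Algorithm~\ref{alg:lift} has not exited during the first $i$ steps. For $j\in A$, the algorithm has computed the numbers $u_1(g_j),\dots,u_i(g_j)$.
\item[(I2)] For every column $j$, all terms computed so far are at most $\gamma_j$.
\end{enumerate}
Let $V\subseteq E$ be the common kernel of $u_1,\dots,u_i$. It is spanned by vectors of $\Lambda$. Initially $i=0$, all columns are live, $H$ is the finite group generated by the $p_j$ modulo $\Z^n$, and $V=E=\R^n$.

\medskip\noindent\emph{Adding a step.}
Suppose that we have a form $u$, integral on $\Lambda^+$, and vectors $\theta,\tau\in\R^i$. Put $v=u-\sum_l\theta_lu_l$ and $t=\sum_l\tau_lu_l$, and suppose that
\begin{equation}\label{eq:step}
4|v(g_j)|\le\gamma_j+t(g_j)\qquad\text{for all live }j .
\end{equation}
Then we can add the step $(a,\theta,\tau)$, with $a$ from \eqref{eq:form}, and set $u_{i+1}=u$. Indeed, $a\cdot b=u(\beta)$ is an integer. The columns of $A$ that do not exit form the set
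\[
A_t=\{j\in A:t(g_j)<1\}.
\]
For $j\in A_t$, inequality \eqref{eq:step} gives $|v(g_j)|<1/2$. By \eqref{eq:form}, the algorithm therefore computes exactly $u(g_j)$. For these columns and for the continuous ones, the new term is $|v(g_j)|-t(g_j)\le\gamma_j$.

We then replace $A$ by $A_t$, and we replace $H$ by a model $H'$ of $A_t$. This model is either a refinement or the subgroup generated by $A_t$. In both cases there is a homomorphism $f:H'\to H$ that respects the generators. It induces a linear map $E'\to E$ that is the identity on $\R^n$, preserves the vectors $g_j$, and maps the new lattice $\Lambda^+$ into the old one. We pull the forms back along this map, and the invariants are restored. The pullback increases the dimension of the common kernel by at most $\rank\ker f$.

\medskip\noindent\emph{Choosing the step.}
Call a form $t\in\spn(u_1,\dots,u_i)$ \emph{admissible} if $\gamma_j+t(g_j)\ge0$ for all live $j$. We follow the first of the next three cases that applies.

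\smallskip\emph{Case 1: $V$ misses $\beta+\Lambda$.}
The image of $\Lambda$ in $E/V$ is a lattice that does not contain the image of $\beta$. So there is a form $u$ that is integral on $\Lambda$, vanishes on $V$, and has $u(\beta)\notin\Z$. Write $u=\sum_l\theta_lu_l$, and take $(a,\theta,0)$ as the last step. By \eqref{eq:form}, $a\cdot b\notin\Z$ and the last term is zero for every live column. By (I2), the resulting staircase pair is as required.

\smallskip\emph{Case 2: $A_t$ admits a refinement for some admissible $t$.}
Add the step with $u=0$, $\theta=0$ and this $t$, and pass to the refinement.

\smallskip\emph{Case 3: otherwise.}
Consider the nonempty polyhedron
\[
W=\{(\gamma_j+t(g_j))_{j\in A}:t\text{ admissible}\}\subseteq\R_+^A .
\]
Its dimension is at most $\rank H\le d$. If it were unbounded, there would be an admissible $t$ with $t(g_j)\ge0$ for all live $j$ and $t(g_j)>0$ for some $j\in A$. For a large multiple $t'$ of $t$, the set $A_{t'}$ would generate a proper subgroup of $H$, and we would be in Case 2. So $W$ is a polytope.

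Take the points $\omega^J$ from Lemma~\ref{lem:cheap}, and put $A(J)=\{j\in A:\omega^J_j<\gamma_j+1\}$. Each of these sets has the form $A_t$ with $t$ admissible, so none admits a refinement. Proposition~\ref{prop:absorb} gives an absorbing list $J$ of length at most $N^*$. Since $\gamma_j\le1$ on $A$, this list satisfies the hypothesis of Lemma~\ref{lem:cheap}. Extend $\chi_J$ by zeros to the continuous columns. By linear programming duality,
\[
\min\{\gamma\cdot x:x\ge\chi_J,\ g(x)\in V\}=\max_{\omega\in W}\ \omega\cdot\chi_J\le6(N^*+d).
\]
Let $x^0$ attain the minimum, and define
\[
K_0=\{g(x):x\ge0,\ \gamma\cdot x\le\alpha/2\},\qquad K=K_0\cap V .
\]
The point $g(x^0)$ is interior to $K_0$. This is because $\gamma\cdot x^0<\alpha/2$, the entries of $J$ span $H_\R$, and $\pm e_1,\dots,\pm e_n$ are live columns. Hence $K$ has nonempty interior in $V$.

We claim that $Bg(x^0)+K$ misses $\beta+\Lambda$. Otherwise there is $(s,y)\ge Bx^0$, of cost at most $\alpha/2+6B(N^*+d)$, such that
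\[
Rs=b+z,\qquad\sum_{j\in A}y_j\bar h_j=\bar h,\qquad z+\phi(h)=0\ \text{ in }\R^n/\Z^n
\]
for some $z\in\R^n$ and $h\in H$. Lemma~\ref{lem:round} gives $y^*\in\Z_+^A$ with $\sum_jy^*_jh_j=h$. Applying $\phi$ shows that $(s,y^*)$, extended by zeros, is feasible. Its cost is less than $\alpha$ by \eqref{eq:alpha}. This contradicts the hypothesis of the theorem and proves the claim.

Since $V$ meets $\beta+\Lambda$, the claim implies that $V\ne\{0\}$ and that a translate of $K$ within $V$ misses $\Lambda\cap V$. Lemma~\ref{lem:flat} gives a nonzero form $u$ on $V$, integral on $\Lambda^+\cap V$, whose width on $K$ is at most $C_1(q+n+d)\le\alpha/8$. The sublattice $\Lambda^+\cap V$ is primitive, so $u$ extends to a form on $E$ that is integral on $\Lambda^+$. As $0\in K$, we have $|u|\le\alpha/8$ on $K$. By scaling,
\[
4|u(g(x))|\le\gamma\cdot x\qquad\text{whenever }x\ge0\text{ and }g(x)\in V .
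\]
Farkas' lemma now gives $t^+,t^-\in\spn(u_1,\dots,u_i)$ with $\pm4u(g_j)\le\gamma_j+t^\pm(g_j)$ for all live $j$. Then
\[
v=u-\tfrac18(t^+-t^-),\qquad t=\tfrac12(t^++t^-)
\]
satisfy \eqref{eq:step}. Add this step, and pass to the subgroup generated by $A_t$.

\medskip\noindent\emph{The number of steps.}
The quantity $\dim V+2\log_2\nu(H)$ is nonnegative, and initially it is at most $n+2d$. In Case 2 it drops by at least $2\max\{1,\rank\ker f\}-\rank\ker f\ge1$. In Case 3 it also drops by at least $1$, because $u$ is nonzero on $V$ and $\nu(H)$ does not increase. So Case 1 is reached after at most $n+2d$ steps.
\end{proof}

\section{Evaluation time and encoding length of staircase pairs}\label{sec:alg}

The construction above uses arbitrary real numbers. We now check that short rational ones suffice. We use the following standard fact \cite[Section 10.2]{Schrijver}. A polyhedron defined by rational inequalities is generated by points and integer rays whose encoding length is polynomial in the number of variables and the largest length of one inequality. The number of inequalities plays no role.

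\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Each of the $m\le n+2d+1$ steps takes $O(n+m)$ operations, for $\psi$ as well as for $\pi$. This proves the first assertion.

Call a number \emph{short} if its encoding length is polynomial in the quantities named in the theorem. The integer $\alpha$ is short, since $q\le2^d$. By the fact above, the cost $\Delta$ in the proof of Theorem~\ref{thm:approx} can be chosen short.

Whenever a step is added, including the last one, subtract an integer combination of the earlier forms from $u$ so that $\|\theta\|_\infty\le1/2$. This changes neither $v$ nor $t$, and it preserves the integrality of $u$ and the value of $u(\beta)$ modulo $1$. Adding the inequalities \eqref{eq:step} for the columns $e_l$ and $-e_l$ gives $|v(e_l,0)|\le\Delta$. For an integer column that does not exit, $|v(g_j)|<1/2$. In the last step $v=0$. By induction on $i$,
\[
\|a_i\|_\infty\le2^i\Delta\qquad\text{and}\qquad|u_i(g_j)|\le2^i\Delta
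\]
for every integer column $j$ that survives step $i$. Also $u_i(g_j)\in\frac1D\Z$ by \eqref{eq:form}. So the vectors $a_i$ and all these values are short. So are the values $a_i\cdot r_j$ for the continuous columns.

Fix the vectors $a_i$ and these values. The requirements on $(\theta_i,\tau_i)$ are then linear. For $i<m$ they are:
\begin{itemize}
\item $t(g_j)\ge1$ for the integer columns that exit at step $i$;
\item $t(g_j)<1$ and \eqref{eq:step} for the integer columns that survive it;
\item \eqref{eq:step} for the continuous columns.
\end{itemize}
For $i=m$ they are $\tau_m=0$ and $v(g_j)=0$ for all live $j$. Each of these systems is feasible, has fewer than $2m$ unknowns, and has short coefficients. Replace $t(g_j)<1$ by $t(g_j)\le1-\varepsilon$, and maximize $\varepsilon$ subject to $\varepsilon\le1$. This gives a short solution. Substituting it changes neither the exits nor the computed values $u_i(g_j)$, and (I2) still holds. This proves the second assertion.

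For the last assertion, let $c'\cdot y\ge1$ be valid for $X(P)$, with $c'\ge0$. Put
\[
c''_j=\frac{\lfloor2D\min\{c'_j,1\}\rfloor}D\le2c'_j .
\]
A coordinatewise minimal feasible $y$ has $\sum_jy_j<D$, because its partial sums are distinct elements of the group. Hence $c''\cdot y\ge2-\frac1D\sum_jy_j\ge1$ for minimal feasible $y$, and therefore $c''\cdot y\ge1$ is valid. The entries of $c''$ have encoding length $O(d)$. By what we have proved, a staircase pair of encoding length $\mathrm{poly}(n,d)$ satisfies $\pi(p_j)\le2\alpha c'_j$ for all $j$, with $\alpha=O(q+d\log^2 2d)$. The family of all staircase pairs of at most this length is the required one.
\end{proof}

\section{Limitation of small families: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

If $p^++p^-\in b+\Z^n$, then every valid pair satisfies $\pi(p^+)+\pi(p^-)\ge1$. We take many such couples of vectors and keep one vector from each. A small family cannot anticipate the choice.

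\begin{lemma}\label{lem:couples}
Let $N=8T$, and let $p_i^+,p_i^-\in\Q^n$ satisfy $p_i^++p_i^-\in b+\Z^n$ for $i=1,\dots,N$. For every family $\mathcal F$ of at most $2^T$ valid pairs there are signs $\epsilon_i$ such that, for $P=(p_1^{\epsilon_1},\dots,p_N^{\epsilon_N})$, the closure of $\mathcal F$ contains a point with $\sum_iy_i=8$.
\end{lemma}

\begin{proof}
Every valid pair has $\pi\ge0$ on $\Q^n$. Indeed, if $ip\in\Z^n$ with $i\in\Z_+$, then $\pi(b)+i\pi(p)\ge1$, and $i$ can be arbitrarily large.

Choose the signs independently and uniformly at random. For a fixed member of $\mathcal F$, each event $\pi(p_i^{\epsilon_i})\ge1/2$ has probability at least $1/2$. By Hoeffding's inequality, the probability that fewer than $N/4$ of them occur is at most $e^{-N/8}<2^{-T}$. So for some choice of signs, at least $N/4$ of these events occur for every member of $\mathcal F$. The point with all coordinates equal to $8/N$ then satisfies all the cuts.
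\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=8T$, and let $L$ be the largest power of $2$ with $qL\le2^d$. Then $L>2^{d-1}/q>6N$. Choose a vector in $qb+q\Z^n$ that has an odd entry, and let $g$ be this vector divided by $qL$. Then $g$ has order $qL$ in $\R^n/\Z^n$, and $Lg\in b+\Z^n$. For integers $z_1,\dots,z_N$ to be chosen, put
\[
z_i^+=z_i,\qquad z_i^-=L-z_i,\qquad p_i^\pm=z_i^\pm g .
\]
For any signs, the matrix $P$ of Lemma~\ref{lem:couples} has $D\le qL\le2^d$. A point $y\in\Z^N_+$ is feasible exactly when
\begin{equation}\label{eq:cong}
\sum_iy_iz_i^{\epsilon_i}\equiv L\pmod{qL}.
\end{equation}
Suppose that, for all signs, every solution of \eqref{eq:cong} has $\sum_iy_i\ge h$. Take the signs from Lemma~\ref{lem:couples}. To ensure feasibility, append the column $b$ with a variable $y_0$. Then $hy_0+\sum_{i\ge1}y_i\ge h$ is valid, while the closure of $\mathcal F$ contains a point at which the left side equals $8$. Hence $\alpha\ge h/8$. We apply this with two choices of the $z_i$.

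\emph{First choice.} Let $z_i=L/2+i$. All the numbers $z_i^\pm$ lie strictly between $L/3$ and $2L/3$. If the left side of \eqref{eq:cong} were equal to $L$, it would consist of exactly two summands, $L/2+i$ and $L/2-i$. But only one of these is available. So the left side is at least $(q+1)L$, and $\sum_iy_i\ge3q/2$. This gives $\alpha\ge3q/16$.

\emph{Second choice.} Let $h'$ be the largest integer with $(4N+2)^{h'}<L$, and choose the $z_i$ independently and uniformly modulo $L$. There are at most $(2N+1)^{h'}$ nonzero vectors $w\in\Z^N$ with $\|w\|_1\le h'$. Each satisfies $w\cdot z\equiv0\pmod L$ with probability at most $h'/L\le2^{h'}/L$. So there is a choice of $z$ for which none of them does. A solution of \eqref{eq:cong} is nonzero and satisfies $\sum_i\epsilon_iy_iz_i\equiv0\pmod L$. Therefore $\sum_iy_i\ge h'+1$, which gives
\[
\alpha\ge\frac{\log_2L}{8\log_2(32T+2)} .
\]

If $q\le2^{d/2}$, then $\log_2L\ge d/2-1\ge d/4$, and the better of the two choices gives $\alpha=\Omega(q+d/\log T)$. If $q>2^{d/2}$, then $q\ge d$, and the first choice suffices.
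\end{proof}

\end{document}
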